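# When Does Faster Motion Help in Cache-Assisted D2D Networks? Exact Results for Reversible and Poisson Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faster users meet more often, but each meeting is shorter. Wang, Zhang, Song and Letaief showed that the net effect on device-to-device (D2D) offloading is positive for a beta approximation of a model with independent exponential contacts and a fixed rate. We study the exact offloading ratio with dependent links and variable, bounded rates. Our main theorem states that, for every stationary reversible Markov process, every exponential moment of the time average of a bounded observable is nonincreasing in the speed of the process. This is a finite-time form of Karlin's reduction principle. It implies that speed never hurts offloading when the rate is a function of such a process and either the file size or the deadline is a mixture of exponentials. If both are such mixtures, stationarity alone suffices. If both are fixed, we construct reversible examples in which a speed-up multiplies the base station load by an arbitrarily large factor. For Poisson networks, we prove monotonicity under velocity scaling for all file sizes and deadlines, provided that the rate increases with the strongest helper's signal and decreases with the interference from non-helpers. Throughout, size, deadline and mobility are independent.

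## I. Introduction

In a cache-assisted D2D network, a user collects a file from nearby devices until a deadline expires, and the base station (BS) supplies the rest. A uniform change of speed leaves the mean available rate unchanged. It affects only the fluctuations of the amount of data collected, so the direction of its effect is not obvious.

Wang *et al.* [1] modeled user pairs by independent on-off processes with exponential durations. They replaced the communication duration by a beta variable with the same mean and variance, and proved that the resulting offloading ratio increases with speed. They named rate adaptation, resource allocation and user selection as further directions. In a real network, links that share a user are dependent, durations need not be exponential, and the rate depends on distance and interference. This paper asks whether the benefit of speed survives these features without any approximation.

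### A. Related Works

Numerical evidence that mobility helps D2D caching appears in [2], [3]. The opposite trend was found in [4], where a transfer must finish within one contact. That work also studies random file sizes, including exponential and Weibull sizes.

In queueing theory, the analogous question goes back to Ross [5]. The comparisons of Bäuerle and Rolski [6] and Miyoshi and Rolski [7] require an order on the states that both the dynamics and the rate respect. Applied one pair at a time, such comparisons handle the two-state timelines of [1], so we do not revisit that case. The joint position of many interacting users generally has no such order.

Ramesan and Baccelli [8] compare queue workloads among moving interferers by reading a speed increase as an acceleration of time. Their comparison is not specific to Poisson configurations. Proposition 2 below shows that stationarity by itself orders the delivered data only for integer speed ratios. Our Theorem 3 uses the Poisson geometry to compare all real speeds, and it orders the joint law of the rates at arbitrary times.

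The closest precedent for our main theorem is Karlin's reduction principle [9], extended to operators by Altenberg [10]. It says that more mixing lowers the *asymptotic* growth rate of a linear growth model, and it needs no reversibility. It gives no comparison at a finite time, which is what a deadline requires. Holmes and Peres [11] recently proved monotonicity under uniform speed-up for a different functional, the expected multiple-cover time.

### B. Contributions

- We prove the reduction principle at every finite time for stationary reversible Markov processes and bounded observables (Theorem 1). No order on the states is needed. To our knowledge, this is new even for finite chains.
- We deduce that the exact offloading ratio is nondecreasing in speed under reversible mobility if the size or the deadline is an exponential mixture (Theorem 2). The rate may be any bounded nonnegative function of the network state.
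- We remove all distributional assumptions on size and deadline, apart from a finite mean size, for the Poisson networks of Section IV (Theorem 3).
- We show that neither hypothesis of Theorem 2 can be dropped (Proposition 2 and Theorem 4).

The table records whether the offloading ratio is nondecreasing in speed throughout each class.

| Mobility | Size and deadline both exponential mixtures | One an exponential mixture | Both fixed |
|---|---|---|---|
| Stationary | Yes (Prop. 1) | No (Prop. 2) | No (Prop. 2) |
| Reversible Markov | Yes | Yes (Thm. 2) | No (Thm. 4) |
| Poisson (Section IV) | Yes | Yes | Yes (Thm. 3) |

### C. Organization

Section II sets up the model. Sections III and IV treat reversible and Poisson mobility. Section V gives the counterexamples, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Mobility Model

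The network state is a jointly measurable stationary process $(X_t)$ on a standard Borel space, with marginal law $m$. As in [1, Lemma 2], multiplying all speeds by $\mu>0$ replaces $X_t$ by $X_{\mu t}$.

**Definition 1.** The mobility is *reversible* if $X$ is Markov with transition kernels $P_t$, the measures $m(dx)P_t(x,dy)$ are symmetric, and $P_tg\to g$ in $L^2(m)$ as $t\downarrow0$ for all $g\in L^2(m)$.

Examples include users performing random walks on undirected road graphs, reflected Brownian motions, and interacting dynamics that satisfy detailed balance.

**Definition 2.** A positive random variable $Y$ is an *exponential mixture* if $\Pr[Y>y]=\int e^{-\theta y}\,\nu(d\theta)$ for a probability measure $\nu$ on $(0,\infty)$.

This class contains the exponential and Pareto II laws, and the Weibull and gamma laws with shape at most one.

**Remark.** The inter-contact model of [1] remains reversible when contact and inter-contact durations are exponential mixtures with finite means and mixing laws $\nu_1,\nu_0$. Give a pair the state $(e,\theta)$, where $e\in\{0,1\}$ indicates contact. At rate $\theta$, it jumps to $(1-e,\theta')$ with $\theta'\sim\nu_{1-e}$. The finite measure $\theta^{-1}\nu_e(d\theta)$ satisfies detailed balance, and independent products of reversible processes are reversible. Power-law inter-contact times are therefore covered.

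### B. Caching and File Transmission Model

Fix a cache placement, and suppose that at time $0$ a user requests a file that it does not store. The D2D rate available to it is $r(t)=\rho(X_t)$, where $\rho\ge0$ is bounded, measurable and independent of $\mu$.

In [1], $\rho$ equals $r_0$ when some holder of the file is in range and is zero otherwise. Here $\rho$ may also describe path loss, interference, helper selection and resource sharing, as long as these depend only on the current state. The data obtainable by time $t$ at speed $\mu$ is

$$D_\mu(t)=\int_0^t r(\mu s)\,ds=\frac{S(\mu t)}{\mu},\qquad S(t)=\int_0^t r(s)\,ds.$$

### C. Performance Metric

The file size $F$ and the deadline $\tau$ are positive and finite. They are independent of each other and of the mobility, and $\mathbb E F<\infty$. The *data offloading ratio* is

$$\mathcal R(\mu)=\frac{\mathbb E\min\{D_\mu(\tau),F\}}{\mathbb E F},\tag{1}$$

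and $1-\mathcal R(\mu)$ is the normalized BS load. For constant $F$ and $\tau$, (1) is the exact ratio $\mathcal R_{i,f}$ of [1].

The network-wide ratio is a constant plus a nonnegative combination of terms (1). Thus monotonicity of (1) passes to every placement, and also to the optimum over placements.

## III. Effect of Moving Speed under Reversible Mobility

We first compare exponential moments of the delivered data, and then turn to the offloading ratio.

### A. Effect on the Delivered Data

**Theorem 1.** *Let $X$ be stationary and reversible, let $V$ be a bounded measurable real function, and let $t>0$. Then*

$$Z(\mu)=\mathbb E\exp\Big(\int_0^t V(X_{\mu s})\,ds\Big)$$

*is nonincreasing in $\mu>0$. It is strictly decreasing unless $V(X_u)=V(X_0)$ almost surely for every $u$.*

*Proof.* See Appendix A. ∎

**Remark.** For an integer $p$, Hölder's inequality gives $Z(p\mu)\le Z(\mu)$ for every stationary process. The content of Theorem 1 is that reversibility permits every real $p\ge1$. The proof uses a real-exponent version of Hoffman's inequality [12], which bounds the number of walks in a graph by a power sum of its degrees.

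**Remark.** Let $L$ be a finite irreducible reversible generator, and let $\dot u=(\mu L+\operatorname{diag}V)u$ with $u(0)=\mathbf 1$. Theorem 1 says that the total mass $\sum_x m_xu_x(t)$ is nonincreasing in $\mu$ at every time $t$. Letting $t\to\infty$ recovers the reversible case of the reduction principle [9], [10].

### B. Effect on the Data Offloading Ratio

Theorem 1 applies directly to exponential file sizes. To handle exponential deadlines, we exchange time and data by a form of the Palm inversion formula [14].

**Lemma 1.** *Let $r$ be stationary, bounded, and bounded away from zero, and let $T=S^{-1}$. For $a,b>0$,*

$$\mathbb E\min\{S(a),b\}=\mathbb E\big[r(0)\min\{T(b),a\}\big].\tag{2}$$

*Proof.* Differentiating $s\mapsto\min\{S(a)-S(s),b\}$ gives

$$\min\{S(a),b\}=\int_0^a r(s)\,\mathbb 1\{S(a)-S(s)<b\}\,ds.$$

By stationarity, the integrand has mean $\mathbb E[r(0)\mathbb 1\{a-s<T(b)\}]$. Integrating over $s$ gives (2). ∎

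**Theorem 2.** *Let the mobility be stationary and reversible. If at least one of $F$ and $\tau$ is an exponential mixture, then $\mathcal R(\mu)$ is nondecreasing in $\mu$. If $F$ is an exponential mixture and $\Pr[r(u)\ne r(0)]>0$ for some $u$, it is strictly increasing.*

*Proof.* See Appendix B. ∎

When both variables are mixtures, neither reversibility nor the Markov property is needed.

**Proposition 1.** *If $F$ and $\tau$ are both exponential mixtures, then $\mathcal R(\mu)$ is nondecreasing for every stationary mobility.*

*Proof.* See Appendix C. ∎

## IV. Effect of Moving Speed in Poisson Networks

We now use spatial structure to treat arbitrary sizes and deadlines, including fixed ones.

### A. Network Model

Nodes start at the points $x_j$ of a homogeneous Poisson process of intensity $\lambda$ in $\mathbb R^d$. They carry i.i.d. marks, independent of their positions. A mark consists of a trajectory $\gamma_j(t)$, a fading process $h_j(t)\ge0$, and a type. The type is *helper* (the node caches the file), *interferer*, or *idle*. The requester follows an independent trajectory $\gamma_0$. All processes are jointly measurable.

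At velocity scale $\sigma\ge0$, the power received from node $j$ is

$$q_j(t)=h_j(t)\,\ell\big(|x_j+\sigma(\gamma_j(t)-\gamma_0(t))|\big),$$

where the path gain $\ell:(0,\infty)\to[0,\infty)$ is nonincreasing. We assume $\sum_jh_j(t)\ell(|x_j|)<\infty$ almost surely for each $t$. The rate is

$$r_\sigma(t)=\Psi\Big(\sup_{j\text{ helper}}q_j(t),\ \sum_{j\text{ interferer}}q_j(t)\Big),\tag{3}$$

with an empty supremum equal to zero. The function $\Psi\ge0$ is bounded, continuous, nondecreasing in its first argument and nonincreasing in its second. Uniformly bounded pointwise limits of such functions are also allowed.

This includes the fixed-rate disc model, capped Shannon rates and SINR thresholds. Helpers that are not selected are assumed not to interfere.

The parameter $\sigma$ multiplies all velocities and leaves turning times and fading unchanged. Suppose that the trajectories are self-similar with a common index $H>0$ and are independent of the other marks. Then $\sigma=\mu^H$ is equivalent to running the motion $\mu$ times faster. This covers straight-line motion, Brownian motion and symmetric stable Lévy flights.

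### B. Effect on the Data Offloading Ratio

A function $\Phi$ on $\mathbb R^n$ is *submodular* if $\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v)$. The next lemma describes the contribution of one node.

**Lemma 2.** *Let $\Phi$ be continuous and submodular. Let $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ be bounded, constant on $[c,\infty)$, and either all nonincreasing or all nondecreasing. Put*

$$\Gamma(u)=\Phi(\psi_1(u_1),\dots,\psi_n(u_n))-\Phi(\psi_1(c),\dots,\psi_n(c)).$$

*For any $p_1,\dots,p_n\in\mathbb R^d$, the function*

$$J(\sigma)=\int_{\mathbb R^d}\Gamma\big(\tfrac12|x+\sigma p_1|^2,\dots,\tfrac12|x+\sigma p_n|^2\big)\,dx$$

*is nondecreasing in $\sigma\ge0$.*

*Proof.* See Appendix D. ∎

For the volume of a union of balls, this is a known case of the Kneser–Poulsen inequality [15]. Csikós [16] treats more general Boolean combinations of balls. We claim no novelty for the lemma, but give a direct proof in the form that we need.

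**Theorem 3.** *In model (3), $\mathbb E\,\Phi(r_\sigma(t_1),\dots,r_\sigma(t_n))$ is nondecreasing in $\sigma\ge0$ for all times $t_1,\dots,t_n$ and all continuous submodular $\Phi$. Consequently, for any $F$ and $\tau$ as in Section II-C, the offloading ratio*

$$\mathbb E\min\Big\{\int_0^\tau r_\sigma(t)\,dt,\ F\Big\}\Big/\,\mathbb EF$$

*is nondecreasing in $\sigma$.*

*Proof.* See Appendix E. ∎

## V. Cases in Which Speed Hurts

### A. Mobility without Reversibility

**Proposition 2.** *For every stationary mobility, $\mathcal R(k\mu)\ge\mathcal R(\mu)$ for all positive integers $k$. However, there is a stationary mobility for which $\mathcal R(\mu)<\mathcal R(1)$ at every non-integer $\mu>1$, in each of these cases:*

1. *$\tau=1$ and $F$ is exponential;*
2. *$F=3/2$ and $\tau$ is exponential;*
3. *$\tau=1$ and $F=3/2$.*

*Proof.* The variable $D_{k\mu}(t)$ is an average of $k$ variables distributed as $D_\mu(t)$. Concavity gives the first claim.

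For the second, let $r$ alternate between $1$ and $2$ on intervals of length $1/2$, with a uniform random phase. Then $D_1(1)=3/2$. For non-integer $\mu$, the variable $D_\mu(1)$ has mean $3/2$ and is not constant, because $\mu$ is not a period of $r$. Case 3 follows at once, and case 1 follows from strict concavity of $y\mapsto\mathbb E\min\{y,F\}$.

For case 2, apply (2) and weight the law by $r(0)/\mathbb E r(0)$. Letting $a\to\infty$ in (2) shows that $T(\mu F)/\mu$ has weighted mean $1$. It is constant for $\mu=1$. For non-integer $\mu$ it is not, since otherwise $S(\mu)$ would be constant. Strict concavity of $y\mapsto\mathbb E\min\{y,\tau\}$ completes the proof. ∎

### B. Reversible Mobility with Fixed Size and Deadline

**Theorem 4.** *For every $\mu\in(1,3/2)$ and every $C_0>1$, there are a finite stationary birth–death chain, a rate function $\rho$ and a fixed file size such that, with $\tau=1$,*

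$$1-\mathcal R(\mu)>C_0\,\big(1-\mathcal R(1)\big)>0.$$

*For the same chain, rate and deadline, some file size law with nonincreasing failure rate also gives $\mathcal R(\mu)<\mathcal R(1)$.*

*Proof.* See Appendix F. ∎

**Remark.** Birth–death chains are reversible, and exponential mixtures have nonincreasing failure rate. Thus Theorem 1 does not extend to all convex functions, and Theorem 2 does not extend to this larger class of sizes. Both loads in the construction are tiny in absolute terms. The example marks the limits of the theorems and is not meant as a realistic network.

## VI. Conclusions

Under reversible mobility, speed never reduces the exact offloading ratio once either the size or the deadline is an exponential mixture. This holds for dependent links and any bounded state-dependent rate. With a fixed size and deadline, reversibility is not enough, while the Poisson structure of Section IV is. We have not treated rates that depend on speed itself, or fixed sizes and deadlines in Poisson networks whose helpers interfere with one another.

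## Appendix

### A. Proof of Theorem 1

We use the Löwner–Heinz inequality [13]: if bounded self-adjoint operators on a Hilbert space satisfy $0\preceq K\preceq\Delta$, then $K^\alpha\preceq\Delta^\alpha$ for $0<\alpha\le1$.

Every speed ratio above $1$ is a finite product of ratios in $(1,3/2]$. It therefore suffices to compare $\mu$ and $p\mu$ for $1<p\le3/2$. Put

$$s=\frac{\mu t}{2},\qquad W=\frac{V}{p\mu},\qquad A_u=\int_0^uW(X_y)\,dy.$$

Then $Z(p\mu)=\mathbb Ee^{A_{2ps}}$ and $Z(\mu)=\mathbb Ee^{pA_{2s}}$. By Definition 1, $A_u$ is an $L^2$ limit of Riemann sums, so the Markov property and time reversal apply to it. In particular,

$$(X_0,A_u,X_u)\overset{d}{=}(X_u,A_u,X_0).\tag{4}$$

On $L^2(m)$, define $K_ug(x)=\mathbb E[e^{A_u}g(X_u)\mid X_0=x]$. These bounded operators form a semigroup by the Markov property, and they are self-adjoint by (4). The semigroup is strongly continuous, since $\|K_u-P_u\|\le e^{u\|W\|_\infty}-1$. By the spectral theorem, $K_u\succeq0$ and $K_{\alpha u}=K_u^\alpha$ for $\alpha>0$.

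Let $v=K_s\mathbf 1$, a bounded positive function, and let $\Delta$ be multiplication by $v$. For real $g$, (4) gives

$$\langle g,(\Delta-K_s)g\rangle=\tfrac12\,\mathbb E\big[e^{A_s}(g(X_0)-g(X_s))^2\big]\ge0.$$

Hence $0\preceq K_s\preceq\Delta$. Apply the Löwner–Heinz inequality with $\alpha=2p-2\in(0,1]$ to obtain

$$Z(p\mu)=\langle\mathbf 1,K_s^{2p}\mathbf 1\rangle=\langle v,K_s^{\alpha}v\rangle\le\langle v,\Delta^\alpha v\rangle=\int v^{2p}\,dm.\tag{5}$$

Let $K'_u$ be the semigroup defined with $pW$ in place of $W$. Conditional Jensen's inequality gives $v^p\le K'_s\mathbf 1$. Therefore

$$\int v^{2p}\,dm\le\|K'_s\mathbf 1\|^2=\langle\mathbf 1,K'_{2s}\mathbf 1\rangle=Z(\mu).\tag{6}$$

Together, (5) and (6) prove monotonicity.

Suppose that $Z(p\mu)=Z(\mu)$. Equality in Jensen's inequality forces $A_s=f(X_0)$ almost surely, where $f=\log v$. By (4), also $A_s=f(X_s)$. Thus $P_sf=f$. Writing $P_u=e^{uL}$ with $L$ self-adjoint, we get $P_uf=f$ for all $u$.

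On the other hand, $f=\mathbb E[A_s\mid X_0=\cdot\,]=\varphi(L)W$, where $\varphi(y)=\int_0^se^{uy}du>0$. The operator $\varphi(L)$ is injective and commutes with $P_u$, so $P_uW=W$. Consequently,

$$\mathbb E(W(X_u)-W(X_0))^2=2\langle W,W-P_uW\rangle=0$$

for every $u$. This proves the strict statement. ∎

### B. Proof of Theorem 2

*Exponential mixture size.* If $F$ has mixing law $\nu$, then

$$\mathbb E\min\{D_\mu(t),F\}=\int\frac{1-\mathbb Ee^{-\theta D_\mu(t)}}{\theta}\,\nu(d\theta).$$

Apply Theorem 1 with $V=-\theta\rho$ and average over $t=\tau$. This gives both monotonicity and the strict statement.

*Exponential mixture deadline.* By conditioning, we may assume that $F=b$ is fixed and that $\tau$ is exponential with rate $z$.

Suppose first that $\rho$ is bounded away from zero, and that $X$ jumps at a constant rate $1/h$ according to a kernel $P$ with $m(dx)P(x,dy)$ symmetric. Let $\bar r=\mathbb Er(0)$, and let $\widetilde{\mathbb E}$ denote expectation weighted by $r(0)/\bar r$.

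The process $Y_y=X_{T(y)}$ jumps at rate $1/(h\rho(x))$ with the same kernel $P$. Under the weighted law, its initial distribution is $\tilde m=\rho m/\bar r$. Its jump rates are bounded, and the measure

$$\tilde m(dx)\frac{P(x,dy)}{h\rho(x)}=\frac{m(dx)P(x,dy)}{h\bar r}$$

is symmetric. So $Y$ is stationary and reversible. Moreover, $T(y)=\int_0^y du/\rho(Y_u)$. Lemma 1 now gives

$$\mathbb E\min\{D_\mu(\tau),b\}
=\bar r\,\widetilde{\mathbb E}\min\Big\{\frac{T(\mu b)}{\mu},\tau\Big\}
=\frac{\bar r}{z}\Big(1-\widetilde{\mathbb E}\exp\Big(-\int_0^b\frac{z\,du}{\rho(Y_{\mu u})}\Big)\Big).$$

This is nondecreasing in $\mu$ by Theorem 1.

For general $X$ and $\rho$, let $\Pi$ be an independent unit-rate Poisson process. The case just proved applies to $X^h_t=X_{h\Pi(t/h)}$, whose jump kernel is $P_h$, with rate function $\rho+h$. As $h\downarrow0$, we have $h\Pi(t/h)\to t$ in probability. Mean-square continuity gives $\mathbb E|\rho(X^h_t)-\rho(X_t)|\to0$. By bounded convergence, the offloading ratios converge for each $\mu$, so their limit is nondecreasing. ∎

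### C. Proof of Proposition 1

By conditioning, let $F$ and $\tau$ be exponential with rates $\theta$ and $z$. Put $B(t)=zt+\theta S(t)$. Then

$$\mathbb E\min\{D_\mu(\tau),F\}=\frac{1-zI(\mu)}{\theta},\qquad I(\mu)=\frac1\mu\int_0^\infty\mathbb Ee^{-B(t)/\mu}\,dt.$$

Since $B$ is increasing with stationary increments,

$$I_n(\mu):=\frac1{2\mu n}\,\mathbb E\int_0^n\!\!\int_0^n e^{-|B(t)-B(s)|/\mu}\,ds\,dt
=\frac1\mu\int_0^n\Big(1-\frac tn\Big)\mathbb Ee^{-B(t)/\mu}\,dt,$$

which tends to $I(\mu)$ as $n\to\infty$. The Fourier transform of $e^{-|y|/\mu}/(2\mu)$ is $(1+\mu^2\omega^2)^{-1}$. Hence

$$I_n(\mu)=\frac1{2\pi n}\int_{\mathbb R}\frac{\mathbb E\big|\int_0^ne^{i\omega B(t)}dt\big|^2}{1+\mu^2\omega^2}\,d\omega.$$

Each $I_n$ is nonincreasing in $\mu$, and so is $I$. ∎

### D. Proof of Lemma 2

The function $\Gamma$ is bounded and submodular, and it vanishes when $\min_ku_k\ge c$. These properties survive averaging $\Gamma(u+\cdot)$ against a smooth probability density on $[0,\epsilon]^n$.

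As $\epsilon\downarrow0$, the averages converge to $\Gamma(u)$ unless some $u_k$ is a jump point of $\psi_k$. The exceptional $x$ lie on countably many spheres. By dominated convergence, we may therefore assume that $\Gamma$ is smooth.

Define $G(u)=\int_0^\infty\Gamma(u+s\mathbf 1)\,ds$, and denote its partial derivatives by subscripts. Then $G$ is smooth and vanishes when $\min_ku_k\ge c$. Also,

$$\Gamma=-\sum_lG_l,\qquad G_{kl}\le0\quad(k\ne l).$$

Put $y_k=x+\sigma p_k$ and $u_k=|y_k|^2/2$. All integrands below have compact support in $x$, locally uniformly in $\sigma$. Differentiation gives

$$J'(\sigma)=-\int\sum_{k,l}G_{kl}(u)\;p_k\cdot y_k\,dx.$$

The integral of a gradient vanishes, so

$$0=\int\sum_kp_k\cdot\nabla_x[G_k(u)]\,dx=\int\sum_{k,l}G_{kl}(u)\;p_k\cdot y_l\,dx.$$

Add these identities, and use $y_k-y_l=\sigma(p_k-p_l)$ and $G_{kl}=G_{lk}$. The result is

$$J'(\sigma)=-\sigma\sum_{k<l}|p_k-p_l|^2\int G_{kl}(u)\,dx\ge0.\qquad∎$$

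### E. Proof of Theorem 3

We change one node at a time, a standard device in stochastic comparison [17].

First suppose that $\ell$ vanishes on $[R,\infty)$, and condition on $\gamma_0$. For a node with trajectory $\gamma$, put $p_k=\gamma(t_k)-\gamma_0(t_k)$. This node affects the rates at $t_1,\dots,t_n$ only if its starting point lies in

$$\Omega_\sigma=\bigcup_{k=1}^n\{x:|x+\sigma p_k|<R\}.$$

The volume of $\Omega_\sigma$ is at most $v_0$, defined as $n$ times the volume of a ball of radius $R$.

The relevant nodes can thus be generated as follows. Draw a Poisson number of nodes with mean $\lambda v_0$, and give them independent marks. Place each with density $1/v_0$ on its set $\Omega_\sigma$, and send it to infinity with the remaining probability. The number of nodes and their marks do not depend on $\sigma$, and we condition on them.

Fix also the distances of all nodes but one, and let $u_k$ be half the squared distance of the remaining node at time $t_k$. The rate at $t_k$ is a bounded function $\psi_k(u_k)$, constant for $u_k\ge R^2/2$. We extend it to $u_k\le0$ by its limit at $0$.

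By (3), all the $\psi_k$ are nonincreasing for a helper, nondecreasing for an interferer, and constant for an idle node. The conditional mean of $\Phi$ is therefore a constant plus $J(\sigma)/v_0$, with $J$ as in Lemma 2. Raising $\sigma$ for this node alone cannot lower that mean. Doing so for each node in turn proves the first claim for such $\ell$.

For general $\ell$, truncate it at $R$ and let $R\to\infty$. At each fixed time, the displaced nodes again form a homogeneous marked Poisson process. The two arguments in (3) therefore increase to finite limits almost surely. For continuous $\Psi$, bounded convergence proves the claim. A second application extends it to bounded pointwise limits of such $\Psi$.

Finally, condition on $F$ and $\tau$. The function $\Phi(u)=\min\{\frac\tau n\sum_ku_k,F\}$ is submodular, being a concave function of a sum. Choose $t_1,\dots,t_n$ independently and uniformly in $[0,\tau]$. Then $\frac\tau n\sum_kr_\sigma(t_k)\to\int_0^\tau r_\sigma(t)\,dt$ in $L^2$, and the second claim follows. ∎

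### F. Proof of Theorem 4

The chain has two brief outages separated by a passage lasting about $\mu$. With overwhelming relative probability, a download falls short only if its window contains both outages. At speed $1$, the window is too short to do so.

**Construction.** Choose $a\in(2\mu/3,1)$, and then $\eta>0$ such that

$$a(1+\eta)<1,\qquad \tfrac32a(1-\eta)\ge\mu+3\eta.\tag{7}$$

Let $n$ be large, and put $N=n^3$ and $M=N^3$. The states are the integers from $-N-1$ to $n+N$. A nearest-neighbor jump is *outward* if it increases $|x|$, and *inward* otherwise. Define the jump rates and a function $g$ as follows.

| States | Outward rate | Inward rate | $g$ |
|---|---|---|---|
| Corridor $C=\{0,\dots,n-1\}$ | $n/\mu$ | $e^{-n}$ | $-1$ |
| Left arm $A=\{-N,\dots,-1\}$ | $NM$ | $e^{-N}$ | $aM$ |
| Right arm $B=\{n,\dots,n+N-1\}$ | $NM$ | $e^{-N}$ | $aM/2$ |
| Ends $-N-1$ and $n+N$ | $0$ | $e^{-N}$ | $-M$ |

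State $0$ has no inward jump, and its outward rate is split equally between $1$ and $-1$.

Take $\rho=M-g>0$, $F=M$ and $\tau=1$. With $G_t=\int_0^tg(X_s)\,ds$, the delivered data at speed $t$ is $M-G_t/t$. Hence

$$1-\mathcal R(t)=\frac{\mathbb E\,G_t^+}{tM}.\tag{8}$$

This is positive, because the chain can remain in an arm throughout the window.

Let $w_x$ be the detailed-balance weights with $w_0=1$, and let $w=\sum_xw_x$. For large $n$,

$$\sum_{x\in C}w_x\le n(ne^n)^n\le e^{2n^2},\qquad w\le(n+2N+2)\,e^{2n^2}(NMe^N)^{N+1}\le e^{2N^2}.$$

Write $Q=w\Pr$. Below, $c>0$ denotes constants depending only on $\mu,a,\eta$. We shall prove that, for large $n$,

$$Q(G_1>0)\le e^{-cn},\qquad Q(G_\mu\ge\eta)\ge M^{-2}.\tag{9}$$

We use three elementary facts.

- Given $X_u=x$, the future and the reversed past are independent copies of the chain started at $x$. Jumps $0\to-1$ have $Q$-intensity $n/(2\mu)$. Given such a jump at time $u$, the future and the reversed past are independent chains started at $-1$ and $0$, respectively.
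- In each copy, inward jumps can be generated by two independent Poisson clocks. One has rate $e^{-n}$ and acts in $C\setminus\{0\}$. The other has rate $e^{-N}$ and acts outside $C$.
- Without inward jumps, crossing an arm takes a gamma time of shape $N$ and mean $1/M$. By Chernoff's bound, it lies within $\eta/M$ of its mean except with probability $O(e^{-cN})$. Crossing $C$ from $0$ takes a gamma time of shape $n$ and mean $\mu$, which exceeds $1$ except with probability $O(e^{-cn})$.

**Upper bound.** We split the event $\{G_1>0\}$ into three cases.

*Case 1: the path spends less than half of $[0,1]$ in $C$.* Since $G_1>0$, it spends more time in the arms than at the ends. Its time in the arms therefore exceeds $1/4$.

The probability of at least $M$ inward jumps is at most $1/M!$. With fewer inward jumps, there are at most $1+n+N+2M\le3M$ holding periods. Successive holding times in arm states are independent exponentials of rate at least $NM$. The first $3M$ of them sum to more than $1/4$ with probability at most $2^{3M}e^{-NM/8}$. This case has $Q$-measure at most

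$$e^{2N^2}\big(1/M!+2^{3M}e^{-NM/8}\big)\le e^{-N}.$$

*Case 2: the path spends at least half its time in $C$ and does not cross the edge $\{-1,0\}$.* It then avoids $A$, and $1\le2\int_0^1\mathbb 1\{X_u\in C\}\,du$.

Condition on $X_u=x\in C$. Except with probability $O(e^{-cN})$, neither half of the path jumps inward from outside $C$, and each half spends at most $(1+\eta)/M$ in $B$. In that event, (7) gives

$$G_1\le a(1+\eta)-1+2(1+\eta)/M<0.$$

Summing over $x$ and integrating over $u$, this case has $Q$-measure $O(e^{2n^2-cN})$.

*Case 3: the path spends at least half its time in $C$ and crosses that edge.* By time reversal, at the cost of a factor $2$ we may assume that it makes a jump $0\to-1$. Condition on such a jump at $u\in[0,1]$. Except with probability $O(e^{-cn})$, neither half jumps inward and the future spends at most $(1+\eta)/M$ in $A$.

If the reversed past first steps left, the time in $C$ is at most one holding time at $0$. This reaches $1/2$ with probability $e^{-n/(2\mu)}$. If it first steps right, it stays in $C$ for a unit of time except with probability $O(e^{-cn})$. Then

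$$G_1\le a(1+\eta)-1+(1+\eta)/M<0.$$

This case has $Q$-measure $O(ne^{-cn})$. The first bound in (9) follows.

**Lower bound.** Consider the two independent chains attached to a jump $0\to-1$. With probability at least $1/3$, no inward clock rings within time $\mu$ and the reversed past first steps right.

Let $\alpha$, $\kappa$ and $\beta$ be the sums of the outward holding times for crossing $A$, $C$ and $B$, respectively. They are independent of each other and of this event. By Stirling's formula, the density of $\kappa$ is of order $\sqrt n$ uniformly on $[\mu-1/n,\mu]$, so it exceeds $1$ there for large $n$. Hence, with probability at least $\eta/(4M)$, the above event holds together with

$$M\alpha,\ M\beta\in[1-\eta,1+\eta],\qquad \delta:=\mu-\alpha-\kappa-\beta\in[\eta/M,\,2\eta/M].$$

Place the jump at any time $u\in(\kappa+\beta,\kappa+\beta+\delta)$. The window $[0,\mu]$ then contains a full passage from the right end to the left end. It contains exactly one jump $0\to-1$ and spends time $\delta$ at the ends. By (7),

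$$G_\mu\ge\tfrac32a(1-\eta)-\mu-2\eta\ge\eta.$$

Integrating over $u$ counts each such path once. For large $n$, we obtain

$$Q(G_\mu\ge\eta)\ge\frac n{2\mu}\cdot\frac{\eta}{4M}\cdot\frac\eta M\ge M^{-2}.$$

**Comparison of the loads.** Since $G_1\le M$ and $M=n^9$, (8) and (9) give

$$\frac{1-\mathcal R(\mu)}{1-\mathcal R(1)}\ge\frac{\eta\,e^{cn}}{\mu M^3}\longrightarrow\infty.$$

This proves the first assertion.

For the second, let $F$ have failure rate $1/M$ on $[0,M]$ and $\epsilon<1/M$ beyond $M$. As $\epsilon\downarrow0$, the function $y\mapsto\mathbb E\min\{y,F\}$ converges uniformly on $[0,2M]$ to an affine function minus

$$\phi(y)=\int_{\min\{y,M\}}^M\big(e^{-u/M}-e^{-1}\big)\,du.$$

The function $\phi$ vanishes for $y\ge M$. On $[0,M]$, it satisfies $(M-y)^2/(2eM)\le\phi(y)\le M$. By (9), for large $n$,

$$w\,\mathbb E\phi(D_1(1))\le Me^{-cn}<\frac{\eta^2}{2e\mu^2M^3}\le w\,\mathbb E\phi(D_\mu(1)).$$

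The variables $D_1(1)$ and $D_\mu(1)$ have equal means, so the affine part cancels. Thus $\mathcal R(\mu)<\mathcal R(1)$ for sufficiently small $\epsilon>0$. ∎
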